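# Smoothing strategies that attain the exact statistical query limit of robust sparse recovery from Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of a $k$-sparse vector in $\mathbb R^N$ from $M$ Gaussian measurements that carry i.i.d. noise of an arbitrary known law $P$ and a fraction $\eta$ of adversarial outliers. A scalar variational problem defines a number $b_P(\eta)$, which is finite exactly when $\eta<0.239\ldots$. We show that it is the limiting error, constant included, in the following sense. For every $b>b_P(\eta)$, projected gradient steps on a finite schedule of smoothed losses reach $\ell_2$ error $b$ from $O(k\log(eN/k))$ measurements. For every $b<b_P(\eta)$, if $k$ is a power of $N$ and $M$ is polynomially smaller than $\min\{k^2,N\}$, then no statistical query algorithm with polynomially many queries reaches error $b$, and low-degree tests cannot detect the signal. For noise with a positive log-concave density, one convex program suffices. For Gaussian noise its loss is an explicit smoothing of the absolute value that differs from Huber's. For Cauchy noise, every even convex loss with bounded derivative has a strictly larger worst-case population error.

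*Keywords:* Robust sparse recovery; Impulsive noise; Smoothing method; Maximum bias; Statistical queries

## 1. Introduction

### 1.1. Background

Let $x\in\mathbb R^N$ have at most $k$ nonzero entries. We observe

$$y=Ax+\xi+e. \tag{1}$$

The matrix $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1)$ entries. The background noise $\xi$ is independent of $A$ and has i.i.d. entries of law $P$. The impulsive noise $e$ has about $\eta M$ nonzero entries, whose positions and values may depend on $A$, $x$ and $\xi$.

The usual remedy for impulsive noise is the $\ell_1$ loss. Sun et al. [1] smooth this loss in two ways and minimize the penalized objective by accelerated proximal gradient methods. In their experiments, the reconstruction error depends on the shape of the smoothing and improves when the smoothing is adjusted during the run. Their theorems concern the objective value and critical points. This leaves two questions. Which smoothing strategy gives the smallest error? Could an efficient method of another kind do better?

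Dwork, McSherry and Talwar [2] found that $\ell_1$ regression breaks down at the outlier fraction

$$\eta_*=\Pr\big(|\mathcal N(0,1)|>\sqrt{2\ln2}\big)\approx0.239 .$$

Karmalkar and Price [3] proved a sparse version, with error $O(\|\xi\|_1/(M(\eta_*-\eta)))$. For small $\eta$ and light-tailed noise, penalized Huber-type estimators have error of order $\eta$, up to logarithms and unspecified constants [4,5]. Exact constants are the subject of the classical theory of minimax bias [6,7], which works in fixed dimension and does not account for computation. Exhaustive search attains the optimal statistical rate under Huber contamination [8].

On the computational side, lower bounds are known when the matrix is also corrupted [9,10], and for a related model with a clean matrix and corrupted responses [11]. These results concern rates. Damian et al. [12] showed that the hardness of a Gaussian single-index model is governed by the first Hermite moment that is visible from the response. To our knowledge, no earlier work gives an algorithm and a computational lower bound for (1) whose errors agree exactly.

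### 1.2. Contributions

We answer both questions, the second within the statistical query and low-degree frameworks.

First, we ask how many outliers are needed to make a residual uninformative about the conditional mean of the remaining signal. This defines the radius $b_P(\eta)$. The dual of this problem is the problem of designing a loss, and its solution is the optimal smoothing.

Second, we prove that any error $b>b_P(\eta)$ is attainable from $O(k\log(eN/k))$ measurements, for every noise law $P$ (Theorem 1). The algorithm is given $P$, $\eta$, $k$ and a bound $R\ge\|x\|_2$, and uses $O(\log(2+R))$ matrix-vector products. Its losses may be non-convex. For a positive log-concave noise density, one convex program is enough (Theorem 2).

Third, we prove matching statistical query and low-degree lower bounds at every $b<b_P(\eta)$, when $M$ is well below $\min\{k^2,N\}$ (Theorem 3). These are bounds for the two standard restricted models, not for all polynomial-time algorithms.

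Finally, we treat convex compact classes of noise laws, compute $b_P(\eta)$ as $\eta\to0$, and show that the usual losses do not attain it.

Minimizing a sequence of losses is the graduated non-convexity idea of Blake and Zisserman [13], and the proof of Theorem 3 follows the methods of [12,14–16]. What is new is the duality that selects the losses and makes the two bounds meet.

### 1.3. Outline and notation

Section 2 constructs the smoothing and Section 3 analyzes the algorithm. Section 4 gives the lower bounds, Section 5 gives extensions, and Section 6 concludes.

The rows of $A$ are $a_i$. The density of $\mathcal N(0,\tau^2)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. We write $z_\pm=\max\{\pm z,0\}$, and $\Pi_{\mathcal K}$ for the Euclidean projection onto $\mathcal K$. Scalar functions act on vectors entrywise.

## 2. The optimal smoothing

In this section $W\sim\mathcal N(0,\tau^2)$ and $\xi\sim P$ are independent scalars, and $U=W+\xi$. Thus $U$ is an uncorrupted residual at a point whose distance from $x$ is $\tau$.

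### 2.1. The masking radius and its dual

**Definition 1.** The *masking cost* and the *masking radius* are

$$\eta_P(\tau)=\inf\big\{\Pr(\tilde U\ne U):\ \mathbb E[W\mid\tilde U]=0\big\},\qquad b_P(\eta)=\sup\{\tau>0:\eta_P(\tau)\le\eta\}.$$

The infimum is over real random variables $\tilde U$ jointly distributed with $(W,\xi)$, and $\sup\emptyset=0$.

**Definition 2.** A *score* is a measurable function $\psi:\mathbb R\to[-1,1]$, and its *loss* is an antiderivative of $\psi$. A score is *admissible* if it is Lipschitz and $\sup|\psi|<1$. For $c>0$, set

$$H_{c,\psi}(w,\xi)=\min\{\psi(w+\xi)\,w,\ c-|w|\},\qquad V_{c,\psi}(\tau)=\frac1c\,\mathbb E H_{c,\psi}(W,\xi).$$

The $\ell_1$ loss has the score $\operatorname{sign}$. For every real $\tilde u$, the definition gives

$$-|w|\le H_{c,\psi}\le\min\{|w|,c-|w|\},\qquad \psi(\tilde u)\,w\ge H_{c,\psi}(w,\xi)-c\,\mathbf 1\{\tilde u\ne w+\xi\}. \tag{2}$$

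**Proposition 1.** *For every $P$ and $\tau>0$, the infimum in Definition 1 is attained, and*

$$\eta_P(\tau)=\min\big\{\mathbb Eq:\ \mathbb E|m_q(U)|\le\mathbb E[q|W|]\big\}=\sup_{c,\psi}V_{c,\psi}(\tau). \tag{3}$$

*Here $q=q(W,\xi)$ takes values in $[0,1]$ and $m_q(U)=\mathbb E[(1-q)W\mid U]$. The supremum may be restricted to admissible piecewise linear scores.*

*Proof.* For $\lambda\ge0$ and a measurable function $\chi$ with $|\chi|\le\lambda$, put

$$L(q;\chi,\lambda)=\mathbb E\big[q+(1-q)\chi(U)W-\lambda q|W|\big].$$

This is affine in $q$ and in $(\chi,\lambda)$. It is weak-* continuous in $q$, which ranges over a weak-* compact convex set. By Fan's minimax theorem [17], $\min_q\sup_{\chi,\lambda}L=\sup_{\chi,\lambda}\min_qL$.

The inner supremum equals $\mathbb Eq$ if $q$ satisfies the constraint in (3), and $+\infty$ otherwise. For $\lambda>0$, the inner minimum is $V_{c,\psi}(\tau)$ with $c=1/\lambda$ and $\psi=\chi/\lambda$. For $\lambda=0$ it is $0$, the limit of $V_{c,\psi}$ as $c\to\infty$. This proves the second equality in (3).

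If $\mathbb E[W\mid\tilde U]=0$, then (2) gives

$$0=\mathbb E[\psi(\tilde U)W]\ge cV_{c,\psi}(\tau)-c\Pr(\tilde U\ne U).$$

Hence $\eta_P(\tau)\ge\sup V_{c,\psi}(\tau)$.

Conversely, let $q$ satisfy the constraint. Write $m=m_q$, let $\mu$ be the law of $U$, and put $\Delta=(\mathbb E[q|W|]-\mathbb E|m|)/2\ge0$. Since $\mathbb Em=-\mathbb E[qW]$, the measures

$$\nu_+=m_+\mu+\Delta\delta_0,\qquad \nu_-=m_-\mu+\Delta\delta_0$$

have masses $\mathbb E[qW_-]$ and $\mathbb E[qW_+]$, respectively. With probability $1-q$, keep $\tilde U=U$. Otherwise, draw $\tilde U$ from the normalized $\nu_+$ if $W<0$, and from the normalized $\nu_-$ if $W>0$. For every bounded $g$,

$$\mathbb E[Wg(\tilde U)]=\int gm\,d\mu-\int g\,d\nu_++\int g\,d\nu_-=0 .$$

Also $\Pr(\tilde U\ne U)\le\mathbb Eq$. This proves the first equality and attainment.

Finally, $|V_{c,\psi}-V_{c,\psi'}|\le(\tau/c)\|\psi-\psi'\|_{L^2(\mu)}$, and admissible piecewise linear scores are dense among all scores in $L^2(\mu)$. □

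**Proposition 2.** *The function $\eta_P$ is positive, continuous and at most $\eta_*$, and it tends to $\eta_*$ as $\tau\to\infty$. Hence $b_P(\eta)<\infty$ if and only if $\eta<\eta_*$.*

*Proof.* If $\eta_P(\tau)=0$, then $\mathbb E[W\mid U]=0$. This is impossible, because

$$\mathbb E[We^{i\omega U}]=i\omega\tau^2e^{-\omega^2\tau^2/2}\,\mathbb Ee^{i\omega\xi}\ne0$$

for small $\omega\ne0$. By (2), $V_{c,\psi}(\tau)\le0$ for $c\le\mathbb E|W|$, and

$$|V_{c,\psi}(\tau)-V_{c,\psi}(\tau')|\le\frac1c\int|w|\,|\varphi_\tau(w)-\varphi_{\tau'}(w)|\,dw. \tag{4}$$

So $\sup_{c,\psi}V_{c,\psi}$ is continuous in $\tau$, even if $\psi$ is restricted to any given family.

Let $c_*=2\sqrt{2\ln2}$. The event $\{|W|>\tau c_*/2\}$ has probability $\eta_*$ and carries half of $\mathbb E|W|$. Use the bound $c-|W|$ on this event and the bound $|W|$ off it. This gives

$$\mathbb E\min\{|W|,c-|W|\}\le c\,\eta_*,\quad\text{with equality at } c=c_*\tau. \tag{5}$$

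Thus $\eta_P\le\eta_*$. By dominated convergence, $V_{c_*\tau,\operatorname{sign}}(\tau)\to\eta_*$. □

### 2.2. The explicit form of the loss

Suppose that $P$ has a bounded, continuous, positive density $f$. For $s\in[-1,1]$, define

$$T(u,s)=\int_{-c/(1-s)}^{c/(1+s)}w\,\varphi_\tau(w)f(u-w)\,dw, \tag{6}$$

with $c/0=\infty$. This function is continuous, and strictly decreasing in $s$. Let $\psi_c(u)$ be its root in $s$. If there is no root, put $\psi_c(u)=1$ when $T(u,1)>0$, and $\psi_c(u)=-1$ when $T(u,-1)<0$. The function $\psi_c$ is continuous.

**Proposition 3.** *Under this assumption, $\psi_c$ is the unique maximizer of $V_{c,\psi}(\tau)$ up to null sets, and $\eta_P(\tau)=\max_cV_{c,\psi_c}(\tau)$. Moreover:*

*(i) If $f$ is log-concave, then $\psi_c$ is nondecreasing, so its loss is convex.*

*(ii) If $f$ is a centered Gaussian density, then $\psi_c$ is also odd and Lipschitz, and equals $\operatorname{sign}(u)$ outside a bounded interval.*

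*(iii) If $f$ is a centered Cauchy density, then $\psi_c(u)\to0$ as $|u|\to\infty$.*

*Proof.* The quantity $cV_{c,\psi}$ is the integral over $u$ of

$$\int\min\{sw,c-|w|\}\,\varphi_\tau(w)f(u-w)\,dw\quad\text{at } s=\psi(u).$$

The derivative of this expression in $s$ is $T(u,s)$, so $\psi_c(u)$ is its unique maximizer. The function $c\mapsto V_{c,\psi_c}$ is continuous, is nonpositive for small $c$, and tends to zero at infinity. Its positive supremum is therefore attained.

(i) For $u'>u$, the ratio $f(u'-w)/f(u-w)$ is nondecreasing in $w$. Hence $T(u',s)\ge T(u,s)f(u')/f(u)$. For $s<1$, we have $\psi_c(u)>s$ exactly when $T(u,s)>0$. Monotonicity follows.

(ii) Oddness follows from symmetry. For noise variance $\sigma^2$, the integrand in (6) is a positive multiple of

$$w\exp\big(-\tfrac12(\tau^{-2}+\sigma^{-2})w^2+uw/\sigma^2\big).$$

So $T(u,1)>0$ for large $u$. On bounded sets of $u$, the derivative $\partial_uT$ is bounded and $\partial_sT$ is bounded away from zero. Hence $\psi_c$ is Lipschitz.

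(iii) The ratio $f(u-w)/f(u)$ is at most $C(1+w^2)$ and tends to $1$ as $|u|\to\infty$. Hence $T(u,s)/f(u)$ tends to $\int_{-c/(1-s)}^{c/(1+s)}w\varphi_\tau(w)\,dw$. This limit is negative for $s>0$ and positive for $s<0$. □

## 3. Algorithm for the smoothed recovery problem

### 3.1. A continuation framework

The negative gradient of the empirical loss with score $\psi$ is

$$G_\psi(v)=\frac1MA^T\psi(y-Av).$$

For $h=x-v$, inequality (2) gives

$$\langle G_\psi(v),h\rangle\ge\frac1M\sum_{i}H_{c,\psi}(\langle a_i,h\rangle,\xi_i)-\frac{c\,\|e\|_0}{M}. \tag{7}$$

So a score with $V_{c,\psi}(\tau)>\eta$ points toward $x$ at distance $\tau$, whatever the outliers are. We use one score for each of finitely many shells around $x$. The basic step is

$$v\leftarrow\Pi_{\mathcal K}\big(v+\alpha G_\psi(v)\big). \tag{8}$$

Table 1 states the method. Its constants are chosen in the proof of Theorem 1.

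**Table 1.** Recovery by continuation of smoothed losses.

| Stage | Operation |
|---|---|
| Initialization | Given $A,y,k$ and $R\ge\Vert x\Vert_2$, set $v=0$ and $t=R$. |
| Phase I | While $t>t_0$: let $\mathcal K$ be the $\ell_1$-ball of radius $\sqrt{2k}\,t$ around $v$; apply (8) $\lceil768/\gamma_*^2\rceil$ times with $\psi=\operatorname{sign}$ and $\alpha=\gamma_*t/48$; keep the $k$ entries of $v$ of largest magnitude; halve $t$. |
| Phase II | Fix $\mathcal K$ as the $\ell_1$-ball of radius $\sqrt{2k}\,t_0$ around $v$. For $j=0,\dots,n-1$, apply (8) $\lceil t_j^2/(\alpha_j\gamma_j)\rceil$ times with $\psi=\psi^{(j)}$ and $\alpha=\alpha_j$. |
| Output | $\hat x=v$. |

### 3.2. Convergence analysis

**Lemma 1.** *Let $F(w,\xi)$ be $L$-Lipschitz in $w$, with $F(0,\xi)=0$ and $|F(w,\xi)-F(w,\xi')|\le L$. For $K,\epsilon>0$ there is $C=C(L,K,\epsilon)$ with the following property. If $M\ge Ck\log(eN/k)$, then with probability at least $1-Ce^{-M/C}$,*

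$$\Big|\frac1M\sum_iF(\langle a_i,h\rangle,\xi_i)-\mathbb EF(\langle a_1,h\rangle,\xi_1)\Big|\le\epsilon\quad\text{whenever }\|h\|_2\le K,\ \|h\|_1\le K\sqrt k .$$

*The hypotheses hold for $F=H_{c,\psi}$ with $\psi$ admissible.*

The proof is in Appendix A. Taking $F=|w|$, $K=1$ and $\epsilon\le1/5$, and rescaling, we obtain

$$\frac1M\|Ah\|_1\le\|h\|_2+\frac{\epsilon\|h\|_1}{\sqrt k}\qquad\text{for all }h. \tag{9}$$

**Lemma 2.** *Let $\mathcal K$ be closed and convex, and let it contain $x$ and a starting point $v$ with $\|x-v\|_2\le t$. Suppose that $0<3\alpha\le\gamma$, that $s+2\alpha\le t$, and that*

*(a) $\frac1M\|A(w-w')\|_1\le\|w-w'\|_2+\alpha$ for all $w,w'\in\mathcal K$;*

*(b) $\langle G_\psi(w),x-w\rangle\ge\gamma$ for all $w\in\mathcal K$ with $s\le\|x-w\|_2\le t$.*

*Then after $\lceil t^2/(\alpha\gamma)\rceil$ steps of (8), we have $\|x-v\|_2\le s+2\alpha$.*

*Proof.* Let $v^+$ be the next iterate, $G=G_\psi(v)$ and $d=\|v^+-v\|_2$. Since $|\psi|\le1$, (a) gives $\langle G,v^+-v\rangle\le d+\alpha$. The projection satisfies

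$$\langle v+\alpha G-v^+,\,w-v^+\rangle\le0\qquad\text{for }w\in\mathcal K.$$

Taking $w=v$ gives $d^2\le\alpha(d+\alpha)$, so $d\le2\alpha$. Taking $w=x$ gives

$$\begin{aligned}\|x-v^+\|_2^2&\le\|x-v\|_2^2-2\alpha\langle G,x-v\rangle+2\alpha(d+\alpha)-d^2\\&\le\|x-v\|_2^2-2\alpha\langle G,x-v\rangle+3\alpha^2.\end{aligned}$$

While the error lies in $[s,t]$, its square falls by at least $\alpha\gamma$ per step. When the error is below $s$, the next error is below $s+2\alpha$. Thus the ball of radius $s+2\alpha$ around $x$ is reached in the stated number of steps and is never left. □

**Theorem 1.** *Let $P$ be any probability law on $\mathbb R$, let $0\le\eta<\eta_*$, and let $b>b_P(\eta)$. There are $\delta,C>0$ and a choice of the constants and scores in Table 1, depending only on $(P,\eta,b)$, with the following property. If $M\ge Ck\log(eN/k)$, then with probability at least $1-Ce^{-M/C}$ over $(A,\xi)$,*

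$$\|\hat x-x\|_2\le b$$

*for every $k$-sparse $x$ with $\|x\|_2\le R$ and every $e$ with $\|e\|_0\le(\eta+\delta)M$. The algorithm performs at most $C\log(2+R)$ steps of (8).*

*Proof.* We apply Lemma 1 to finitely many functions, and take $\epsilon$ in (9) as small as needed.

*Phase I.* Put $\delta_*=(\eta_*-\eta)/4$ and $\gamma_*=c_*\delta_*<1$. We will have $\delta\le\delta_*$. Choose $\Xi$ with $\Pr(|\xi_1|>\Xi)\le\delta_*/2$, and put

$$t_0=\max\{32\Xi/\gamma_*,\,2b\}.$$

Call an index $i$ bad if $e_i\ne0$ or $|\xi_i|>\Xi$. By Hoeffding's inequality, with the required probability at most $(\eta+2\delta_*)M$ indices are bad.

Apply Lemma 1 to $F=\min\{|w|,c_*-|w|\}$ with accuracy $\gamma_*$, and use (5). For every unit vector $h$ with $\|h\|_1\le16\sqrt{2k}$,

$$\frac1M\sum_{\text{good}}|\langle a_i,h\rangle|-\frac1M\sum_{\text{bad}}|\langle a_i,h\rangle|\ge c_*\eta_*-\gamma_*-c_*(\eta+2\delta_*)=\gamma_* .$$

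For a good index, $\operatorname{sign}(w+\xi_i)\,w\ge|w|-2\Xi$. By homogeneity,

$$\langle G_{\operatorname{sign}}(x-h),h\rangle\ge\gamma_*\|h\|_2-2\Xi\qquad\text{if }\|h\|_1\le16\sqrt{2k}\,\|h\|_2. \tag{10}$$

Suppose that a round starts with $v$ being $k$-sparse and $\|x-v\|_2\le t$. Then $x\in\mathcal K$, and $\mathcal K$ has $\ell_1$-diameter $2\sqrt{2k}\,t$. Inequalities (9) and (10) verify Lemma 2 with $s=t/8$, $\gamma=\gamma_*t/16$ and $\alpha=\gamma_*t/48$. The error falls to at most $t/4$, and thresholding at most doubles it. By induction, Phase I ends with a $k$-sparse $v$ such that $\|x-v\|_2\le t_0$.

*Phase II.* Fix $b'$ with $b_P(\eta)<b'<b$. On $[b',t_0]$, the continuous function $\eta_P$ exceeds $\eta$. Choose $\delta\in(0,\delta_*]$ such that $\eta_P\ge\eta+4\delta$ there. By Proposition 1 and (4), each point of this interval has a neighborhood on which one admissible pair $(c,\psi)$ satisfies $V_{c,\psi}>\eta+3\delta$.

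By compactness, there is a grid $t_j=t_0-j\Delta$ with $t_n=b$ and $t_{n+1}\ge b'$, together with admissible pairs $(c_j,\psi^{(j)})$, such that

$$V_{c_j,\psi^{(j)}}>\eta+3\delta\quad\text{on }[t_{j+2},t_j],\qquad 0\le j<n.$$

Put $\gamma_j=c_j\delta$ and $\alpha_j=\min\{\gamma_j/3,\Delta/2\}$. Apply Lemma 1 to $H_{c_j,\psi^{(j)}}$ with $K=3t_0$ and accuracy $\gamma_j$. By (7), every $w\in\mathcal K$ with $t_{j+2}\le\|x-w\|_2\le t_j$ satisfies

$$\langle G_{\psi^{(j)}}(w),x-w\rangle\ge c_j(\eta+3\delta)-\gamma_j-c_j(\eta+\delta)=\gamma_j .$$

Condition (a) of Lemma 2 follows from (9). So stage $j$ reduces the error bound from $t_j$ to $t_{j+2}+2\alpha_j\le t_{j+1}$. The final error is at most $t_n=b$.

All the events used depend only on $(A,\xi)$. Phase I has $O(\log(2+R))$ rounds of constant length, and Phase II has constant length. □

### 3.3. A single convex program

When the score is monotone, continuation is unnecessary. Consider

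$$\min_v\ \frac1M\sum_i\ell(y_i-\langle a_i,v\rangle)+\lambda\|v\|_1,\qquad\ell'=\psi. \tag{11}$$

For an admissible nondecreasing $\psi$, the loss is convex with a Lipschitz gradient. The accelerated proximal gradient method used in [1] therefore applies.

**Theorem 2.** *Let $\psi$ be admissible and nondecreasing, and suppose that $\gamma=c(V_{c,\psi}(b)-\eta)>0$. Put $\lambda=\gamma/(8b\sqrt k)$ and $\delta=\gamma/(4c)$. There is $C$, independent of $k,M,N$, with the following property. If $M\ge Ck\log(eN/k)$, then with probability at least $1-Ce^{-M/C}$, every minimizer of (11) is within distance $b$ of $x$, for all $k$-sparse $x$ and all $e$ with $\|e\|_0\le(\eta+\delta)M$.*

*If $P$ has a positive log-concave density, such a pair $(c,\psi)$ exists for every $b>b_P(\eta)$.*

*Proof.* Fix $h$ with $\|h\|_2=b$. By convexity, the left derivative of the objective along $t\mapsto x-th$ at $t=1$ is at least

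$$\langle G_\psi(x-h),h\rangle+\lambda(\|x-h\|_1-\|x\|_1)\ge\langle G_\psi(x-h),h\rangle+\lambda\|h\|_1-\gamma/4. \tag{12}$$

Here we used $\|x-h\|_1-\|x\|_1\ge\|h\|_1-2\sqrt k\,b$. Let $K=16b(b+\gamma)/\gamma$.

If $\|h\|_1\le K\sqrt k$, then (7) and Lemma 1 with accuracy $\gamma/4$ give $\langle G_\psi(x-h),h\rangle\ge\gamma/2$. So (12) is positive.

If $\|h\|_1>K\sqrt k$, use (9) with $\epsilon\le\gamma/(16b)$. Then (12) is at least $-b+\gamma K/(16b)-\gamma/4>0$.

The objective thus increases strictly along every ray from $x$ beyond distance $b$. This proves the first claim.

For the second, $b>b_P(\eta)$ implies $\eta_P(b)>\eta$. Take the nondecreasing optimal score of Proposition 3 at $\tau=b$. Mollify it slightly and multiply it by a constant slightly below $1$. □

**Remark 1.** For Gaussian noise the optimal score is already Lipschitz, and multiplying it by a constant only rescales $\lambda$. So (11) can use the loss defined by (6) itself.

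## 4. Matching lower bounds

Fix $0\le b<b_P(\eta)$, and choose $\tau>b$ with $\eta_P(\tau)\le\eta$. Let $x=\tau\theta$, where $\theta$ has a uniformly random support of size $k$ and is uniform on the unit sphere of that support. Call this prior $\pi$.

For each row independently, generate the response from $W=\langle a,x\rangle$ and $\xi$ as the optimal $\tilde U$ of Proposition 1. Each response is corrupted with probability at most $\eta$, so these instances fall under Theorem 1 with high probability.

Let $\mathsf P_\theta$ be the law of one pair $(a,y)$. Let $\mathsf Q$ be the law with the same marginals under which $a$ and $y$ are independent. Put $\kappa=\min\{k,\sqrt N\}$.

A statistical query is a measurable function $F(a,y)$ with values in $[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(M)$ may return any value within $\max\{1/M,\sqrt{p(1-p)/M}\}$ of $p$ [15]. This models the accuracy available from $M$ measurements.

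The degree-$D$ advantage [16] is

$$\mathrm{Adv}_D=\sup_F\frac{\mathbb E_{\theta\sim\pi}\mathbb E_{\mathsf P_\theta^{\otimes M}}F}{(\mathbb E_{\mathsf Q^{\otimes M}}F^2)^{1/2}}.$$

Here $F(A,y)$ is a polynomial of degree at most $D$ in $A$, with arbitrary square-integrable coefficients depending on $y$.

**Lemma 3.** *Let $\rho=\langle\theta,\theta'\rangle$ for independent $\theta,\theta'\sim\pi$. Then $\|\rho\|_{L^d}\le4d/\kappa$ for even $d\ge2$, and $\|(1-|\rho|)^{-1}\|_{L^d}\le4$ for integers $1\le d\le k/2-1$.*

The proof is in Appendix B.

**Theorem 3.** *For every $P$ and $0\le b<b_P(\eta)$, the instances above have the following properties.*

*(i) Let $r\ge1$ be an integer with $M\le\kappa^2/(2^{13}r^2)$. For every algorithm making at most $n$ queries to $\mathrm{VSTAT}(M)$, there are valid answers for which*

$$\Pr(\|\hat x-x\|_2\le b)\le n\,2^{1-r}+\frac{\tau^2}{(\tau^2-b^2)N}.$$

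*(ii) If $\omega=8D\sqrt M/\kappa<1$, then $\mathrm{Adv}_D^2\le1+\omega^2/(1-\omega)$.*

In particular, let $k$ be a fixed power of $N$ and $M\le\kappa^{2-2\epsilon}$. Then error $b$ requires $\exp(\Omega(\kappa^\epsilon))$ queries, and tests of degree $o(\kappa^\epsilon)$ have advantage $1+o(1)$.

*Proof.* Let $p_j$ be the orthonormal Hermite polynomials. Put

$$\zeta_j(y)=\mathbb E[p_j(W/\tau)\mid\tilde U=y],\qquad\Lambda_j=\mathbb E\,\zeta_j(\tilde U)^2 .$$

Then $\Lambda_0=1$ and $\Lambda_j\le1$. By construction, $\Lambda_1=0$.

(i) Put $\Gamma(\rho)=\rho^2/(1-|\rho|)$. For a set $B$ with $\pi(B)>0$, let $\mathsf P_B$ be the average of $\mathsf P_\theta$ over $\theta\in B$. We claim that every query satisfies

$$|\mathsf P_BF-\mathsf QF|^2\le\operatorname{Var}_{\mathsf Q}(F)\;\mathbb E[\Gamma(\rho)\mid\theta,\theta'\in B]. \tag{13}$$

To see this, replace $a$ by $sa+\sqrt{1-s^2}\,a'$, where $0<s<1$ and $a'$ is an independent standard Gaussian vector. By Mehler's formula, the resulting law has density

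$$L_\theta=\sum_js^j\zeta_j(y)\,p_j(\langle a,\theta\rangle)$$

with respect to $\mathsf Q$. Hence

$$\langle L_\theta-1,L_{\theta'}-1\rangle_{\mathsf Q}=\sum_{j\ge2}s^{2j}\Lambda_j\rho^j\le\Gamma(\rho).$$

Cauchy–Schwarz gives (13) for the smoothed laws. Let $s\to1$ for bounded continuous $F$, and then approximate a general $F$ in $L^2(\mathsf P_B+\mathsf Q)$. This proves the claim.

By Hölder's inequality and Lemma 3, the conditional expectation in (13) is at most

$$\pi(B)^{-2/r}\,\|\rho\|_{L^{4r}}^2\,\|(1-|\rho|)^{-1}\|_{L^{2r}}\le\pi(B)^{-2/r}\,\frac{2^{10}r^2}{\kappa^2}\le\frac{\pi(B)^{-2/r}}{8M}. \tag{14}$$

Suppose that $\mathsf QF$ is not a valid answer for $\theta$. Write $p=\mathsf P_\theta F$ and $\Delta=|p-\mathsf QF|$. Then

$$\operatorname{Var}_{\mathsf Q}(F)\le p(1-p)+\Delta<2M\Delta^2 .$$

Let $B$ be the set of such $\theta$ with a given sign of $p-\mathsf QF$. If $\pi(B)>0$, then (13) and (14) give $1/(2M)<\pi(B)^{-2/r}/(8M)$, that is, $\pi(B)<2^{-r}$.

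Let the oracle answer $\mathsf QF$ whenever this is valid, and the true mean otherwise. Outside an event of probability $n2^{1-r}$, the algorithm produces the output that it would produce on $\mathsf Q$. That output is independent of $\theta$.

For a fixed $\hat x$, the bound $\|\hat x-\tau\theta\|_2\le b$ forces $\hat x\ne0$ and

$$\big\langle\theta,\hat x/\|\hat x\|_2\big\rangle^2\ge1-b^2/\tau^2.$$

Since $\mathbb E\theta\theta^T=I/N$, Markov's inequality finishes the proof of (i).

(ii) Expanding in Hermite polynomials row by row gives

$$\mathrm{Adv}_D^2=\sum_{j_1+\dots+j_M\le D}\ \prod_i\Lambda_{j_i}\cdot\mathbb E\rho^{\,j_1+\dots+j_M}.$$

Only tuples with no entry equal to $1$ contribute. Such a tuple with sum $d$ has at most $d/2$ nonzero entries, so there are at most $2^dM^{d/2}$ of them. The odd moments of $\rho$ vanish. By Lemma 3, $\mathrm{Adv}_D^2\le1+\sum_{d\ge2}\omega^d$. □

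**Remark 2.** Part (ii) concerns detection, which recovery would achieve. An estimate with error $b<\tau$ has constant correlation with $\theta$. If $\tilde U$ is independent of $W$, the data carry no information about $\theta$. Otherwise some $\Lambda_j$ with $j\ge2$ is positive, and evaluating the corresponding statistic along the estimated direction, on fresh rows, gives a test.

**Remark 3.** The limit $b_P(\eta)$ is not in general a statistical one. Let $P=\mathcal N(0,\sigma^2)$ and $\eta<1/4$. In the spirit of regression depth [8], choose a $k$-sparse $v$ that minimizes

$$\sup_{\|u\|_0\le2k}\Big|\frac1M\sum_i\operatorname{sign}(y_i-\langle a_i,v\rangle)\operatorname{sign}\langle a_i,u\rangle\Big|.$$

For $M\gg k\log(eN/k)$, the Vapnik–Chervonenkis inequality shows that this quantity is at most $2\eta+o(1)$ at $v=x$. At distance $\tau$ it is at least $\frac2\pi\arctan(\tau/\sigma)-2\eta-o(1)$. Exhaustive search therefore has error at most $\sigma\tan(2\pi\eta)+o(1)$. This is below $b_P(\eta)$ for $\eta$ near $\eta_*$ and, by Proposition 4, for small $\eta$.

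## 5. Extensions

### 5.1. An unknown noise law

**Corollary 1.** *Let $\mathcal P$ be a convex, weakly compact set of laws. Let $\eta<\eta_*$ and $b>\sup_{P\in\mathcal P}b_P(\eta)$. Then Theorem 1 holds with one choice of constants and scores for all $P\in\mathcal P$.*

*Proof.* The pairs $(\psi/c,1/c)$ with $\psi$ admissible form a convex set, on which $V_{c,\psi}(\tau)$ is concave. As a function of $P$, it is affine and weakly continuous. Fan's theorem gives

$$\sup_{c,\psi}\min_{P\in\mathcal P}V_{c,\psi}(\tau)=\min_{P\in\mathcal P}\eta_P(\tau).$$

The bound (4) and Lemma 1 are uniform in $P$, and tightness gives a common $\Xi$. The proof of Theorem 1 now applies with $\min_P\eta_P$ in place of $\eta_P$. □

Theorem 3 shows that this is again sharp. One example is the class of all laws with second moment at most $\sigma^2$.

### 5.2. Few outliers

**Proposition 4.** *Let $P$ have an absolutely continuous density $f$ with $J=\int|f'|<\infty$. As $\tau\to0$ and $\eta\to0$,*

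$$\eta_P(\tau)\sim\frac{J\tau}{\sqrt{8\ln(1/\tau)}},\qquad b_P(\eta)\sim\frac{\sqrt8}{J}\,\eta\sqrt{\ln(1/\eta)} .$$

The proof is in Appendix C. The constant $\sqrt8/J$ is $2\sqrt\pi\,\sigma$ for Gaussian noise of standard deviation $\sigma$, and $\sqrt2\,\pi\sigma$ for Cauchy noise of scale $\sigma$. For symmetric unimodal $f$, the score used in the proof may be taken to be $\operatorname{sign}$. In that case the $\ell_1$ loss is optimal to first order as $\eta\to0$.

### 5.3. Comparison with the usual losses

At a fixed outlier fraction, the usual losses fall short.

**Proposition 5.** *Let $0<\eta<\eta_*$. Consider either*

*(i) centered Gaussian noise, with the absolute value and the Huber losses of all thresholds; or*

*(ii) centered Cauchy noise, with all nonconstant even convex losses of bounded derivative.*

*There is $\tau>b_P(\eta)$ with the following property. For each loss $\ell$ in the family and $\|x\|_2=\tau$, some corruption of probability at most $\eta$ makes $v=0$ a minimizer of $\mathbb E[\ell(y-\langle a,v\rangle)-\ell(y)]$.*

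*Proof.* Normalize the scores so that $\psi(\pm\infty)=\pm1$. In case (i), let $\Psi$ consist of $\operatorname{sign}$, the Huber scores and zero. In case (ii), let $\Psi$ consist of all nondecreasing scores. Both families are sequentially compact under pointwise convergence, the second by Helly's theorem. Hence

$$\bar\eta(\tau)=\sup_{c,\ \psi\in\Psi}V_{c,\psi}(\tau)$$

is attained whenever it is positive. If $\bar\eta(\tau)=\eta_P(\tau)$, then by Proposition 3 some nonzero $\psi_c$ agrees almost everywhere with a member of $\Psi$.

In case (ii), this contradicts Proposition 3(iii). In case (i), continuity excludes $\operatorname{sign}$. A Huber score of threshold $\beta$ would give $T(\beta s,s)=0$ for $|s|<1$, that is,

$$\int_{-\infty}^{c/(1+s)}w\varphi_\tau(w)f(\beta s-w)\,dw=\int_{-\infty}^{-c/(1-s)}w\varphi_\tau(w)f(\beta s-w)\,dw .$$

The left side is analytic at $s=1$. The right side is nonzero, yet vanishes faster than every power of $1-s$. This is impossible.

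Thus $\bar\eta<\eta_P$. Propositions 2 and 4 give $0<b_P(\eta)<\infty$ and $\eta_P(b_P(\eta))=\eta$. By (4), $\bar\eta(\tau)<\eta$ for some $\tau>b_P(\eta)$.

Now fix a loss with score $\psi$. The variable $\psi(U)W+|W|$ is positive with probability at least $1/2$. Let $\mathcal C$ be an event of probability $\eta$ on which this variable is largest, breaking ties at random, and let $c>0$ be the corresponding threshold. Then

$$\mathbb E\big[\psi(U)W\mathbf 1_{\mathcal C^c}-|W|\mathbf 1_{\mathcal C}\big]=c\,(V_{c,\psi}(\tau)-\eta)<0 .$$

Setting $y=-L\operatorname{sign}(W)$ on $\mathcal C$, with $L$ large, therefore gives $\mathbb E[\psi(y)W]<0$. Without corruption this expectation is nonnegative, because $\psi$ is nondecreasing. Applying the corruption with a suitable probability makes it zero. Then $\mathbb E[\psi(y)a]=0$, so $v=0$ minimizes the convex population loss. □

## 6. Conclusion

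For Gaussian measurements with adversarial outliers, the choice of a smoothing and the construction of a hard instance are dual problems. Their common value gives an error $b_P(\eta)$ that gradient steps approach arbitrarily closely for every noise law. Statistical query algorithms cannot improve on it well below $\min\{k^2,N\}$ measurements. Convex losses suffice for positive log-concave noise densities, while for Cauchy noise the optimal score returns to zero at infinity.

We have not optimized the constants in the number of measurements or tested the method numerically. It remains open whether the same exact limit follows from a standard average-case assumption such as planted clique.

## Appendix A. Proof of Lemma 1

Let $S(A,\xi)$ be the supremum of the deviation over

$$\mathcal T=\{h:\|h\|_2\le K,\ \|h\|_1\le K\sqrt k\}.$$

Symmetrization and the contraction inequality [18, Theorem 4.12] give

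$$\mathbb ES\le\frac{4L}{\sqrt M}\,\mathbb E\sup_{h\in\mathcal T}\langle g,h\rangle,\qquad g\sim\mathcal N(0,I_N).$$

The Gaussian width on the right is $O(K\sqrt{k\log(eN/k)})$ [19]. So $\mathbb ES\le\epsilon/3$ for large $C$.

For fixed $\xi$, the function $S$ is $LK/\sqrt M$-Lipschitz in $A$ in the Frobenius norm. Its expectation over $A$ changes by at most $L/M$ when one $\xi_i$ changes. Gaussian concentration and the bounded differences inequality give the probability bound.

Finally, let $\psi$ be admissible and $\vartheta=\sup|\psi|<1$. For $|w|\ge c/(1-\vartheta)$ we have $H_{c,\psi}=c-|w|$. On the remaining interval, both terms of the minimum are Lipschitz in $w$, uniformly in $\xi$. By (2), $H_{c,\psi}(0,\xi)=0$, and changing $\xi$ changes $H_{c,\psi}$ by at most $c$. □

## Appendix B. Proof of Lemma 3

Write $\theta=g_S/\|g_S\|_2$ and $\theta'=g'_{S'}/\|g'_{S'}\|_2$, with independent standard Gaussian vectors and independent uniform supports. Put $X=\langle g_S,g'_{S'}\rangle$. The two norms are independent of $\rho$, so $\mathbb E\rho^d\le k^{-d}\mathbb EX^d$ for even $d\ge2$.

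The overlap $|S\cap S'|$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial law [20]. For $0<t\le1/2$, this gives

$$\mathbb E\cosh(tX)=\mathbb E(1-t^2)^{-|S\cap S'|/2}\le\exp(k^2t^2/N).$$

Take $t=\min\{1/2,\sqrt N/k\}$. Then $\mathbb EX^d\le e\,d!\,t^{-d}$, and so $\|\rho\|_{L^d}\le\sqrt e\,d/(kt)\le4d/\kappa$.

For the second bound, condition on $\theta'$ and $S$. Then $|\rho|$ is stochastically dominated by $|z|$, where $z$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^k$. Since $1-z^2$ has the $\mathrm{Beta}((k-1)/2,1/2)$ law,

$$\mathbb E(1-|z|)^{-d}\le2^d\,\mathbb E(1-z^2)^{-d}=2^d\prod_{i=1}^d\frac{k-2i}{k-1-2i}\le4^d .\qquad\square$$

## Appendix C. Proof of Proposition 4

Put $g=-f'$. By Gaussian integration by parts, the signed measure $\mathbb E[W;\,U\in du]$ has density $\tau^2\,g*\varphi_\tau$. Moreover, $g*\varphi_\tau\to g$ in $L^1$.

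*Lower bound.* Take $\psi=\operatorname{sign}(g*\varphi_\tau)$, $t=\sqrt{2\ln(1/\tau)}$ and $c=2\tau t$. Then

$$cV_{c,\psi}(\tau)\ge\mathbb E[\psi(U)W]-\mathbb E(2|W|-c)_+\ge(J+o(1))\tau^2-\frac{4\tau\varphi(t)}{t^2}=(J+o(1))\tau^2 .$$

Hence $\eta_P(\tau)\ge(J+o(1))\tau/(2t)$.

*Upper bound.* Fix $\epsilon\in(0,1)$ and put $\nu=1/\ln(1/\tau)$. Now define $t>0$ by $\nu\varphi(t)=(1+\epsilon)\tau/2$, so that $t\sim\sqrt{2\ln(1/\tau)}$. Let $g_\nu=g\,\mathbf 1\{\nu|g|\le f\}$. Since $g=0$ almost everywhere on $\{f=0\}$, we have $g_\nu\to g$ in $L^1$. In (3), take

$$q=\frac{\nu|g_\nu(\xi)|}{f(\xi)}\,\mathbf 1\{\operatorname{sign}(g(\xi))\,W>\tau t\}.$$

Direct integration gives

$$\mathbb Eq\le\frac{\nu J\varphi(t)}{t}=\frac{(1+\epsilon)J\tau}{2t},\qquad\mathbb E[q|W|]=\frac{1+\epsilon}2\,\tau^2(J+o(1)).$$

Let $Y$ have density $z\varphi(z)/\varphi(t)$ on $(t,\infty)$. The measure $\mathbb E[qW;\,U\in du]$ has density

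$$\frac{1+\epsilon}2\,\tau^2\,\mathbb E\big[(g_\nu)_+(u-\tau Y)-(g_\nu)_-(u+\tau Y)\big].$$

Since $\tau Y\to0$ in probability, the expectation tends to $g$ in $L^1$. Therefore

$$\mathbb E|m_q(U)|=\frac{1-\epsilon}2\,\tau^2J+o(\tau^2)\le\mathbb E[q|W|]$$

for small $\tau$. So $q$ is feasible in (3), and letting $\epsilon\to0$ proves the first formula.

By Proposition 2, $\eta_P$ is bounded away from zero on every interval $[\tau_0,\infty)$ with $\tau_0>0$. Hence $b_P(\eta)\to0$ as $\eta\to0$, and inverting the first formula gives the second. □
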